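# Scenario and complexity lower bounds for robust quasi efficiency in multiobjective fractional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Feng and Teo characterized robust ε-weakly efficient solutions of uncertain multiobjective fractional programs by finitely supported multipliers, and suggested an extension to ε-quasi solutions. We establish limits on any such extension. We first give a planar problem, satisfying their constraint qualification, with a quasi solution that no finite set of constraints certifies. We then consider rational affine data on a polytope with polytopal uncertainty, and count the scenarios needed when ε may be relaxed to (1+δ)ε. Up to factors polynomial in the size of the data and in log(1/δ), the worst-case exponent of 1/δ is exactly 1/2 for one objective and lies in (1/2, 3/5] for two. It lies between 1 − O(p^{−1/3}) and (p+1)/(p+3) for p objectives, and is exactly 1 when p is unrestricted. These bounds are unconditional. For the same class, exact recognition is coNP-complete. Under the Strong Exponential Time Hypothesis, the lower bounds also hold for running time, where they are sharp for p = 1 and for unrestricted p.

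**Keywords** Robust optimization · Quasi efficient solutions · Multiobjective fractional optimization · Lower bounds

## 1 Introduction

Ratios of convex and concave functions are usually nonconvex, but Dinkelbach's transformation [1] reduces many questions about them to convex ones. Sun, Feng and Teo [2] used it for multiobjective fractional semi-infinite problems with uncertain constraints (UMFP, for short). Under a constraint qualification, they proved that robust ε-weak efficiency is equivalent to a multiplier rule involving finitely many scenarios, and they derived duality and saddle point theorems. Related conditions were obtained by Moustaid and Dali [3] and, for linear ratios, by Huong [4].

Quasi solutions, which go back to Ekeland [5] and Loridan [6], replace the tolerance $\epsilon$ by $\epsilon\|x-\bar x\|$. The conclusions of [2] state that the framework of that paper extends to this notion. Necessary conditions, sufficient conditions under generalized convexity, and duality theorems for quasi solutions can be found in, e.g., [7,8]. However, we know of no lower bound on the size of a condition that is both necessary and sufficient for fractional objectives, even approximately.

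This paper gives such bounds. We show that the finite multiplier rule of [2] has no counterpart for quasi solutions. For linear data, we then estimate the number of scenarios and the time needed to certify a quasi solution with relative loss $\delta$ in $\epsilon$. The exponents of $1/\delta$, defined in Sect. 2, are as follows. Only the lower bounds on time assume the Strong Exponential Time Hypothesis (SETH).

| Objectives | Lower bound (scenarios and time) | Upper bound (scenarios) | Upper bound (time) |
|---|---|---|---|
| $1$ | $1/2$ | $1/2$ | $1/2$ |
| $2$ | strictly above $1/2$ | $3/5$ | $2/3$ |
| fixed $p$ | $1-O(p^{-1/3})$ | $(p+1)/(p+3)$ | $p/(p+1)$ |
| unrestricted | $1$ | $1$ | $1$ |

Since the problem becomes convex once $\|x-\bar x\|$ is replaced by a fixed upper bound, a one-dimensional grid search gives exponent 1. Our results show that this search can be improved for every fixed $p$, but not uniformly in $p$.

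The closest earlier results concern low-rank nonconvex optimization. NP-hardness was proved by Pardalos and Vavasis [9] for quadratic programs with one negative eigenvalue, and by Matsui [10] for a product of two linear functions. Vavasis [11] obtained the exponent $1/2$ as an upper bound for one negative eigenvalue. The complexity of linear programs with a parameter in the matrix is studied in [12]. Our reduction uses Matsui's idea of storing Boolean variables in digits, together with the relaxation of Sherali and Adams [13]. The dependence on $p$ comes from a new recursive construction. Its building blocks adapt the oscillating vertical curves in the Heisenberg group of Antonelli and Young [14] and low-rank approximation of the triangular sign matrix, for which see Alon et al. [15].

Section 2 fixes the definitions. Section 3 contains the planar example and the upper bounds. Section 4 proves the lower bounds.

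## 2 Preliminaries

The norm is Euclidean, vector inequalities are componentwise, and *size* means binary encoding length. SETH [16] asserts that for each $c<1$ there is $k$ such that $k$-SAT with $N$ variables has no deterministic $O(2^{cN})$ algorithm. We use three standard facts.

**Lemma 2.1** [17–19]

(i) *The point of least norm in a nonempty rational polyhedron can be computed in polynomial time. It is the projection of $0$ onto an affine subspace defined by linearly independent active constraints.*

(ii) *Let $c,c_1,\dots,c_J$ be rational affine functions on $\mathbb R^n$, with $c\le0$ on $\{x\mid c_j(x)\le0\ \forall j\}$. Suppose that this set is nonempty or that $c$ is constant. Then $c$ is a nonnegative combination of at most $n+1$ of the functions $c_1,\dots,c_J,-1$. The coefficients can be computed in polynomial time, and their size is polynomial in $n$ and the largest size of a single function.*

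(iii) *Two distinct real numbers, each a root of a nonzero integer polynomial of degree and coefficient size at most $b$, differ by at least $2^{-\mathrm{poly}(b)}$.*

As in [2], consider

$$\text{(UMFP)}\qquad \min_{x\in C}\{(\varphi_1(x),\dots,\varphi_p(x))\mid h_t(x,v_t)\le0,\ t\in T\},\qquad \varphi_i=f_i/g_i,$$

where $C\subseteq\mathbb R^n$ and $v_t\in V_t$ is uncertain. We assume $f_i\ge0$ and $g_i>0$ on $C$. A *scenario* is a pair $(t,v)$ with $v\in V_t$. For a set $S$ of scenarios, put
$$F_S=\{x\in C\mid h_t(x,v)\le0\ \ \forall (t,v)\in S\}.$$
Taking all scenarios gives the robust feasible set $F$. The condition (RCQC) of [2] requires
$$\bigcup_{v,\eta}\operatorname{epi}\Big(\sum_t\eta_th_t(\cdot,v_t)\Big)^*+\operatorname{epi}\delta_C^*$$
to be closed and convex. Here $\eta\ge0$ has finite support and $\delta_C^*$ is the support function of $C$.

**Definition 2.1** Let $\epsilon\in\operatorname{int}\mathbb R^p_+$. A point $\bar x\in\Omega\subseteq C$ is *$\epsilon$-quasi weakly efficient on $\Omega$* if no $x\in\Omega$ satisfies
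$$\varphi_i(x)<\varphi_i(\bar x)-\epsilon_i\|x-\bar x\|,\qquad i=1,\dots,p.\tag{1}$$
For $\Omega=F$, we call $\bar x$ a *robust $\epsilon$-quasi solution*. A set $S$ of scenarios is a *$\delta$-certificate* for $\bar x\in F$ if $\bar x$ is $(1+\delta)\epsilon$-quasi weakly efficient on $F_S$.

A sufficient optimality condition that involves only $C$, the objectives and the scenarios in $S$ applies equally to the problem on $F_S$. Hence lower bounds for certificates apply to every such condition, whatever its form.

**Definition 2.2** A *linear instance* consists of the following rational data:

- a polytope $C$ given by inequalities, and affine functions $f_i,g_i$;
- finitely many constraints $h_t(x,v)=\langle v,(x,1)\rangle$, each $V_t$ being the convex hull of a list of points;
- a point $\bar x\in F$ and a vector $\epsilon\in\operatorname{int}\mathbb R^p_+$.

Let $m$ be the total number of listed points. Let $L$ be the size of $(C,f,g,\bar x,\epsilon)$ plus the largest size of one listed point. For $\delta\in\{1/2,1/4,\dots\}$, put $\ell=L+\log_2(1/\delta)$.

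Linear instances satisfy (RCQC), because the set in question is a finitely generated cone. Repeating a constraint makes $T$ infinite, as in [2].

**Definition 2.3** Consider linear instances with $p$ objectives.

(i) $\kappa_p$ is the infimum of the $\kappa\ge0$ such that every robust $\epsilon$-quasi solution has, for every $\delta$, a $\delta$-certificate with at most $\delta^{-\kappa}\mathrm{poly}(\ell)$ scenarios.

(ii) $\tau_p$ is the infimum of the $\tau\ge0$ such that a deterministic algorithm running in time $\delta^{-\tau}\mathrm{poly}(\ell,m)$ accepts all robust $\epsilon$-quasi solutions and rejects all points that are not robust $(1+\delta)\epsilon$-quasi solutions.

The polynomials may depend on $p$, but not otherwise on the instance. We write $\kappa_\infty,\tau_\infty$ when one polynomial and one algorithm must serve all $p$.

**Remark 2.1** If the factor $\|x-\bar x\|$ is removed from (1), or if the denominators are constant, then the solutions of (1) in $C$ form a convex set for every linear instance. By Helly's theorem, $n+1$ scenarios then suffice with no loss. Our lower bounds therefore need both the ratios and the distance term.

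## 3 Robust approximate optimality certificates

We begin by showing that a loss $\delta>0$ cannot be avoided in semi-infinite problems.

**Example 3.1** Let $p=1$, $C=[-\frac34,\frac34]^2$, $g(x)=1-x_2$, $f(x)=3g(x)-x_1$, $\bar x=0$ and $\epsilon=1$. Put
$$F=\{(r\cos\theta,r\sin\theta)\mid 0\le\theta\le\pi/3,\ 0\le r\le\tan(\theta/2)\}\subset\operatorname{int}C.$$
The reciprocal radius $\chi(\theta)=\cot(\theta/2)$ satisfies $\chi+\chi''>0$. Thus the compact set $F$ is convex, and its boundary arc is strictly curved.

Describe $F$ by its supporting half-planes, indexed by $T=[0,2\pi]$, with no uncertainty. The set in (RCQC) is then $\operatorname{epi}\delta_F^*$, so (RCQC) holds.

For a point of $C$ with $r>0$ and $0<\theta\le\pi/3$, inequality (1) reads $\cos\theta>1-r\sin\theta$, that is, $r>\tan(\theta/2)$. Hence $0$ is a robust $1$-quasi solution. If $S$ is finite, the polygon $F_S$ contains a point of the open arc in its interior. Moving this point radially outwards gives a solution of (1).

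So no finite $0$-certificate exists. In particular, no rule with finitely supported multipliers, as in [2, Theorem 3.1], is both necessary and sufficient for quasi solutions under (RCQC).

In the rest of this section the instance is linear, and we translate $\bar x$ to $0$. Put
$$a_i(x)=\frac{\varphi_i(0)g_i(x)-f_i(x)}{\epsilon_i},\qquad R(x)=\min_i\frac{a_i(x)}{g_i(x)},\qquad F(r)=\{x\in F\mid a(x)\ge rg(x)\}.$$
The map $a$ is linear. A set $S$ is a $\delta$-certificate exactly when $R(x)\le(1+\delta)\|x\|$ on $F_S$.

**Lemma 3.1** *Given a rational $r>0$, one can decide in polynomial time whether $F(r)$ contains a point of norm less than $r$. If it does, $0$ is not a robust $\epsilon$-quasi solution. If it does not, one can compute in polynomial time a vector $\lambda(r)\in\mathbb Q^p_+$ and a set $S(r)$ of at most $n+1$ listed scenarios such that*
$$(R(x)-r)\langle\lambda(r),g(x)\rangle\le\|x\|-r\qquad\forall x\in F_{S(r)}.\tag{2}$$
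*The size of $\lambda(r)$ is polynomial in $L$ and the size of $r$.*

*Proof* If $F(r)\neq\emptyset$, compute its point $x^*$ of least norm. If $\|x^*\|<r$, then $R(x^*)>\|x^*\|$, so $x^*$ satisfies (1). Otherwise put $u=rx^*/\|x^*\|^2$. If $F(r)=\emptyset$, put $u=0$.

In both remaining cases, $\|u\|\le1$ and $r-\langle u,x\rangle\le0$ on $F(r)$. Apply Lemma 2.1(ii). Let $\lambda_i(r)$ be the coefficient of $rg_i-a_i$, and let $S(r)$ consist of the scenarios used. On $F_{S(r)}$,
$$\langle\lambda(r),a(x)-rg(x)\rangle\le\langle u,x\rangle-r\le\|x\|-r.$$
Since $a(x)\ge R(x)g(x)$, this gives (2). The size bound follows from Lemma 2.1(i),(ii). □

**Lemma 3.2** *One can choose an integer $b=\mathrm{poly}(\ell)$ with the following property. If a set $S$ of listed scenarios is not a $\delta$-certificate, then some $x\in F_S$ satisfies*
$$2^{-b}<R(x)\le2^b,\qquad R(x)-\|x\|>\delta R(x)/3.$$

*Proof* Each $g_i$ attains its minimum over $C$ at a vertex, so $R\le2^{\mathrm{poly}(L)}$ on $C$. Choose $b$ so that $R\le 2^b$ on $C$ and so that, on the ball of radius $2^{-b}$ about $0$:

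- every inequality of $C$ and every listed constraint that is strict at $0$ holds;
- each $g_i$ is positive and varies by a factor of at most $1+\delta/3$.

Take $x\in F_S$ with $R(x)>(1+\delta)\|x\|$. Then $x\ne0$. If $\|x\|<2^{-b}$, rescale $x$ to norm $2^{-b}$. It stays in $F_S$, because the constraints active at $0$ are homogeneous. In either case,
$$\frac{R(x)}{\|x\|}>\frac{1+\delta}{1+\delta/3}\ge1+\frac\delta2 .$$
Together with $\|x\|\ge2^{-b}$, this gives the assertions. □

**Theorem 3.1** *We have $\kappa_p\le\frac{p+1}{p+3}$, $\tau_p\le\frac p{p+1}$ and $\kappa_\infty,\tau_\infty\le1$.*

*Proof* For each $s\in\{2^{-b},2^{-b+1},\dots,2^{b-1}\}$, start with the interval $(s,2s]$. At stage $k=0,1,\dots$ there is a list of disjoint intervals $(r,r']$ of length $2^{-k}s$. Put $d_k=2^k\delta/4$ and proceed as follows.

1. Apply Lemma 3.1 at all endpoints. Reject if it finds a point satisfying (1).
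2. If $d_k=1$, stop processing this $s$.
3. Call $\lambda(r')$ the *label* of $(r,r']$. An interval may be deleted if its label is at most $(1+d_k)\lambda$, where $\lambda$ is a convex combination of labels of intervals to its left. Bisect all remaining intervals.

Accept if there is no rejection. A robust $\epsilon$-quasi solution is always accepted.

We claim that, on acceptance, the union $S$ of all computed sets $S(r)$ is a $\delta$-certificate. Otherwise, take $x$ from Lemma 3.2 and let $R=R(x)\in(s,2s]$. Then
$$R-\|x\|>\delta s/4.\tag{3}$$
By (2), $\langle\lambda(r),g(x)\rangle\le1$ at every computed $r<R$. If the interval $(r,r']$ containing $R$ were deleted at stage $k$, we would have $\langle\lambda(r'),g(x)\rangle\le1+d_k$. Then (2) at $r'$ gives $r'-\|x\|\le(1+d_k)(r'-R)$. Hence
$$R-\|x\|\le d_k(r'-R)\le\delta s/4,$$
contrary to (3).

Thus $R$ belongs to an interval $(r,r']$ of the last stage, which has length $\delta s/4$. By (3), $\|x\|<r<R$. The left side of (2) is then nonnegative and the right side is negative. This contradiction proves the claim.

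Without deletions there are $O(b/\delta)$ calls to Lemma 3.1. Hence $\kappa_\infty,\tau_\infty\le1$.

Now fix $p$. Classify the labels by their supports and by the binary exponents of their nonzero coordinates. By Lemma 3.1, there are $\mathrm{poly}(\ell)$ classes. Within a class, rescale each nonzero coordinate to $[1,2)$. Either of the following left-to-right rules complies with step 3.

(a) Divide each class into cubes of side $d_k$, and keep only the first label in each cube. At most $d_k^{-p}$ labels per class remain. This rule can be implemented by sorting.

(b) Keep a label only if it is the first in its class, or if its distance from the convex hull $\Omega$ of the labels already kept in that class exceeds $d_k$. Let $\mathbb B$ be the unit ball of $\mathbb R^p$. Each later label that is kept adds to $\Omega+\mathbb B$ a cap of a unit ball of height $d_k$. Such a cap has volume at least $c_pd_k^{(p+1)/2}$, with $c_p>0$. Since $\Omega+\mathbb B\subseteq[-1,3]^p$, only $O(d_k^{-(p+1)/2})$ labels per class remain.

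Put $e=p$ for (a) and $e=(p+1)/2$ for (b). The number of intervals kept at stage $k$ is at most
$$\mathrm{poly}(\ell)\min\{2^k,d_k^{-e}\}\le\mathrm{poly}(\ell)\,(2^k/d_k)^{e/(e+1)}=\mathrm{poly}(\ell)\,(4/\delta)^{e/(e+1)}.$$
There are $\mathrm{poly}(\ell)$ pairs $(s,k)$. Rule (a) therefore gives the bound on $\tau_p$, and rule (b) gives the bound on $\kappa_p$. □

## 4 Lower bounds and hardness theorems

The hard instances are generated by the following finite configurations.

**Definition 4.1** Let $M=2^q\ge2$ and $\Sigma=\{0,\dots,M-1\}$. Given $X_j\in\mathbb Q$ and $Y_j,U_j\in\mathbb Q^{p-1}$ for $j\in\Sigma$, put
$$\begin{aligned}D(j,j')&=X_j-X_{j'}+\langle U_{j'},Y_j-Y_{j'}\rangle,\\ H(j,j';a,a')&=\langle U_{j'}-U_j,Y_a\rangle+\langle U_{a'},Y_j-Y_{j'}\rangle.\end{aligned}$$
These data and a rational $\sigma\in(0,\frac12]$ form a *$p$-ladder* if
$$16\max\{\sigma^2,\ \sigma|H(j,j';a,a')|\}\le\operatorname{sign}(j-j')D(j,j')\le1\tag{4}$$
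for all $j\ne j'$ and all $a,a'$ in $\Sigma$. The *exponent* of the ladder is
$$\beta=\frac{\log M}{\log(16M/\sigma^2)}.$$
Let $\beta_p$ be the supremum of the exponents of $p$-ladders.

Padding with zeros shows that $\beta_p$ is nondecreasing. Real data $X_j,Y_j,U_j$ that satisfy (4) strictly can be perturbed to rational data.

**Lemma 4.1** *We have* (i) *$\beta_1\ge\frac12$,* (ii) *$\beta_2>\frac12$, and* (iii) *$\beta_p\ge1-O(p^{-1/3})$.*

*Proof* (i) Take $q$ even, $X_j=j/M$ and $\sigma=1/(4\sqrt M)$. The exponent is $q/(2q+8)$, which tends to $\frac12$.

(ii) For smooth real functions $X,Y,U$ on $[0,1]$, put
$$D(\xi,\xi')=X(\xi)-X(\xi')+U(\xi')(Y(\xi)-Y(\xi')),\qquad Q(\xi,\xi')=\frac{D(\xi,\xi')}{\xi-\xi'}.$$
The function $Q$ extends continuously to the diagonal. Call the triple *admissible* if $|X|,|Y|,|U|<\frac14$ and $Q>0$ on $[0,1]^2$. Let $\Lambda=\min_\xi Q(\xi,\xi)$. The triple $(\xi/8,0,0)$ is admissible.

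We show that $\Lambda$ can be made arbitrarily large. Given an admissible triple and a small $A>0$, let $\omega=\Lambda/(3A^2)$ and
$$\tilde Y=Y+A\sin\omega\xi,\quad \tilde U=U+A\cos\omega\xi,\quad \tilde X=X-AU\sin\omega\xi-\tfrac{A^2}4\sin2\omega\xi.$$
Expanding gives
$$\tilde D=D+A(U(\xi')-U(\xi))\sin\omega\xi+A(Y(\xi)-Y(\xi'))\cos\omega\xi'+A^2\zeta(\omega\xi,\omega\xi'),$$
where
$$\zeta(\theta,\theta')=\cos\theta'(\sin\theta-\sin\theta')-\tfrac14(\sin2\theta-\sin2\theta').$$
We have $|\zeta|\le\min\{\frac32|\theta-\theta'|,3\}$, and $\partial_\theta\zeta=\frac12$ on the diagonal. Therefore $\tilde Q=Q+O(A)+\Psi$ uniformly as $A\to0$, with
$$|\Psi(\xi,\xi')|\le\min\Big\{\frac\Lambda2,\frac{3A^2}{|\xi-\xi'|}\Big\},\qquad\Psi(\xi,\xi)=\frac\Lambda6.$$
On a fixed strip around the diagonal, $Q\ge3\Lambda/4$, so $\tilde Q>0$ there for small $A$. Outside the strip, $\tilde Q\to Q$ uniformly. For small $A$, the new triple is thus admissible and has $\tilde\Lambda\ge\frac87\Lambda$.

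After finitely many steps we obtain a triple with $\Lambda>2^{11}$. Fix it and sample it at the points $j/M$, with $q$ large and even. Put $\sigma=8/\sqrt M$.

For large $M$ and distinct sample points, $D$ has the required sign and
$$1>|D|\ge\Lambda/(2M)>16\sigma^2.$$
Indeed, $Q\ge\Lambda/2$ on a fixed strip, and $|D|$ is bounded away from zero outside it. Since $Y,U$ are Lipschitz and $\min Q>0$, we also have $|H|\le c|D|$ with $c$ independent of $M$. Hence (4) holds strictly for large $M$. The exponent is $q/(2q-2)>\frac12$.

(iii) The finite Fourier expansion of the sawtooth function gives
$$\sum_{l=1}^{2M-1}\frac1M\cot\frac{\pi l}{4M}\,\sin\frac{\pi lj}{2M}=2-\frac jM\in[1,2],\qquad 1\le j<M.$$
The coefficients are positive, and their sum is $W=O(q)$. Draw $J=\lceil8W^2\ln(2M)\rceil=O(q^3)$ independent frequencies $\omega_k$ from the numbers $\pi l/(2M)$, with probabilities proportional to these coefficients.

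By Hoeffding's inequality, $\frac WJ\sum_k\sin\omega_kj$ differs from $2-j/M$ by more than $\frac12$ with probability at most $2e^{-J/(8W^2)}\le1/M$. So for some choice of frequencies,
$$\psi(j):=\frac W{3J}\sum_k\sin\omega_kj\in\Big[\frac16,\frac56\Big],\qquad1\le j<M.$$
Take
$$X_j=0,\qquad Y_j=(\sin\omega_kj,\cos\omega_kj)_k,\qquad U_j=\tfrac W{3J}(\cos\omega_kj,-\sin\omega_kj)_k.$$
Then $D(j,j')=\langle U_{j'},Y_j\rangle=\psi(j-j')$ and $|H|\le10/3$. Thus (4) holds strictly with $\sigma=2^{-9}$. This gives exponent $q/(q+22)$ with $p=2J+1=O(q^3)$. Monotonicity of $\beta_p$ completes the proof. □

Now fix a $p$-ladder, put $B=16M$, and let $K\ge3$. Implied constants below may depend on the ladder, but not on $K$. For a word $w=(w_0,\dots,w_{K-1})\in\Sigma^K$, define
$$s(w)=\sum_kB^{-k}w_k,\qquad y(w)=\sum_k\sigma^kY_{w_k},\qquad u(w)=\sum_k\sigma^kU_{w_k},$$
$$z(w)=\sum_k\sigma^{2k}X_{w_k}-\sum_{k<l}\sigma^{k+l}\langle U_{w_k},Y_{w_l}\rangle.$$
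Choose $c_1,\dots,c_p\in\mathbb Q^{p-1}$ whose convex hull contains the ball of radius $2\max_j\|U_j\|$ about $0$, and hence every $u(w)$. Put $z_i=z+\langle c_i,y\rangle$.

Call a function on $\Sigma^K$ *local* if it depends on at most three letters. Let $\mathcal L$ be the span of the local functions. It contains $s$, $z_i$ and $sz_i$. Let $\mathcal P$ be the cone of linear functionals $\pi$ on $\mathcal L$ that are nonnegative on all nonnegative local functions. Put $\mathcal P_1=\{\pi\in\mathcal P\mid\pi[1]=1\}$. This Sherali–Adams relaxation contains the evaluation at each word.

We identify $\pi$ with its values on the basis
$$\prod_{k\in I}\mathbf 1_{w_k=j_k},\qquad |I|\le3,\quad j_k\ne0.$$
Then $\mathcal P$ is defined by $O(K^3)$ inequalities in $O(K^3)$ variables. For $\pi\in\mathcal P$ and local $\chi$, we have $|\pi[\chi]|\le\pi[1]\max|\chi|$. In particular, the coordinates of $\pi$ lie in $[0,\pi[1]]$.

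**Lemma 4.2** *Let $\gamma=(\sigma^2/B)^K$. For each $\pi\in\mathcal P_1$ there is a word $\bar w$ such that*
$$\max_i\big(\pi[sz_i]-\pi[s]\pi[z_i]\big)\ge\gamma\sum_k\pi[\mathbf 1_{w_k\ne\bar w_k}].\tag{5}$$

*Proof* Choose $\bar w$ to minimize $|s(\bar w)-\pi[s]|$. Put
$$e=s(\bar w)-\pi[s],\qquad\Delta_k=B^{-k}(w_k-\bar w_k),$$
$$E(w)=z(w)-z(\bar w)+\langle u(\bar w),y(w)-y(\bar w)\rangle.$$
Up to an additive constant, $E$ is a convex combination of the $z_i$. So the left side of (5) is at least $\pi[(s-\pi[s])E]$.

Direct expansion gives $E=\sum_{k\le l}E_{kl}$, where
$$E_{kk}=\sigma^{2k}D(w_k,\bar w_k),\qquad E_{kl}=\sigma^{k+l}H(w_k,\bar w_k;w_l,\bar w_l)\quad(k<l).$$
If $w_k=\bar w_k$, then $E_{kl}=0$ for all $l\ge k$. By (4),
$$|E_{kk}|\le\sigma^{2k},\qquad|E_{kl}|\le\tfrac1{16}\sigma^{l-k-1}|E_{kk}|\quad(k<l).\tag{6}$$

Put $Z_k=(e+\Delta_k)E_{kk}$, a function of $w_k$ alone. Changing only the $k$th letter of $\bar w$ shows that $|e+\Delta_k|\ge|e|$. If $w_k\ne\bar w_k$, it follows that $e+\Delta_k$ has the sign of $\Delta_k$ and modulus at least $|\Delta_k|/2$. By (4), $E_{kk}$ has the same sign. Thus
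$$Z_k\ge\tfrac12|\Delta_k||E_{kk}|\ge8B^{-k}\sigma^{2k+2}\,\mathbf 1_{w_k\ne\bar w_k}.\tag{7}$$
Since $s-\pi[s]=e+\sum_k\Delta_k$, we have
$$(s-\pi[s])E=\sum_k\Big(Z_k+\sum_{l>k}(e+\Delta_k)E_{kl}+\sum_{l>k,\ l'\ge k}\Delta_lE_{kl'}+\sum_{k<l\le l'}\Delta_kE_{ll'}\Big).$$

Fix $k$. Each term in the three inner sums depends on $w_k$ and at most two other letters, and vanishes when $w_k=\bar w_k$. For $w_k\ne\bar w_k$, we bound its modulus by a constant multiple of $Z_k$.

- In the first sum, the constants total at most $\frac18$, by (6).
- In the second sum, $|\Delta_l|\le(M-1)B^{k-l}|\Delta_k|$ and $\sum_{l>k}(M-1)B^{k-l}\le\frac1{16}$. By (6) and (7), the constants total at most $2\cdot\frac1{16}\cdot\frac98=\frac9{64}$.
- In the third sum, (6) and (4) give
$$\sum_{k<l\le l'}\max|E_{ll'}|\le\frac98\cdot\frac{\sigma^{2k+2}}{1-\sigma^2}\le\frac32\sigma^{2k+2}\le\frac3{32}|E_{kk}|.$$
By (7), the constants total at most $\frac3{16}$.

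If one of these terms $\chi$ satisfies $|\chi|\le cZ_k$, then $cZ_k+\chi$ is local and nonnegative, so $\pi[\chi]\ge-c\,\pi[Z_k]$. The constants add up to at most $\frac{29}{64}<\frac12$. Hence
$$\pi[(s-\pi[s])E]\ge\tfrac12\sum_k\pi[Z_k],$$
and (7) yields (5). □

We next construct the fractional program. Choose an integer $\Gamma\ge1$, independent of $K$, that bounds for each $i$ the sum of the maximum moduli of the summands defining $z_i$. Put
$$\rho=1+\frac s{2M},\qquad G_i=\frac32-\frac{z_i}{2\Gamma}.$$
Termwise estimation gives, for $\pi\in\mathcal P_1$,
$$\pi[\rho],\ \pi[G_i]\in[1,2],\qquad|\pi[\rho G_i]|\le4.\tag{8}$$
Let $\delta$ be the largest power of $2$ not exceeding $\gamma/(32qM\Gamma)$, and let $n=1+\dim\mathcal L$. Define
$$C=\Big\{x=\Big(\pi[\rho],\frac\delta n\pi\Big)\ \Big|\ \pi\in\mathcal P,\ \pi[1]\le1\Big\}\subset\mathbb R^n,$$
$$g_i(x)=2-2\pi[1]+\pi[G_i],\qquad f_i(x)=4g_i(x)-\pi[\rho G_i],\qquad\bar x=0,\qquad\epsilon_i=1-2\delta.$$
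The set $C$ is a polytope, and $f_i,g_i$ are affine in $x$. On $C$ we have $1\le g_i\le2$, $f_i\ge0$ and
$$\varphi_i(0)-\varphi_i(x)=\frac{\pi[\rho G_i]}{g_i(x)},\qquad\pi[\rho]\le\|x\|\le(1+\delta)\pi[\rho].\tag{9}$$

Identify words with assignments of $N=qK$ Boolean variables, $q$ to a letter. For a clause $c$, let $\nu_c\in\mathcal L$ count its true literals. Associate with $c$ the linear constraint
$$\pi[1]-\pi[\nu_c]\le0.\tag{10}$$
The data above, and each constraint (10), can be written down in time polynomial in $N$. If $\beta$ is the exponent of the ladder, then
$$\ell=\mathrm{poly}(N),\qquad\delta^{-\beta}=\Theta(2^N).\tag{11}$$
Let $x^w\in C$ be the point corresponding to evaluation at $w$.

**Lemma 4.3**

(i) *For every word $w$ and every $i$, $\varphi_i(x^w)<\varphi_i(0)-(1+\delta)\epsilon_i\|x^w\|$.*

(ii) *If $F$ is defined by the constraints* (10) *of an unsatisfiable set of clauses, then $0$ is a robust $\epsilon$-quasi solution.*

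*Proof* (i) By (9),
$$\varphi_i(0)-\varphi_i(x^w)=\rho(w)>(1+\delta)^2(1-2\delta)\rho(w)\ge(1+\delta)\epsilon_i\|x^w\|.$$

(ii) Clearly $0\in F$. A nonzero $x\in F$ corresponds to $\alpha\pi$, where $0<\alpha\le1$ and $\pi\in\mathcal P_1$ satisfies (10). The word $\bar w$ of Lemma 4.2 falsifies some clause $c$. The contribution of the $k$th letter to $\nu_c$ is at most $q\mathbf 1_{w_k\ne\bar w_k}$. Hence (10) gives
$$\sum_k\pi[\mathbf 1_{w_k\ne\bar w_k}]\ge1/q.$$
By (5) and (8), there is $i$ with
$$\pi[\rho G_i]\le\pi[\rho]\pi[G_i]-\frac\gamma{4qM\Gamma}\le\pi[\rho]\pi[G_i]-8\delta\le(1-2\delta)\pi[\rho]\pi[G_i].$$
Also $g_i(x)=2(1-\alpha)+\alpha\pi[G_i]\ge\pi[G_i]$ and $\|x\|\ge\alpha\pi[\rho]$. By (9), $\varphi_i(0)-\varphi_i(x)\le\epsilon_i\|x\|$. Thus $x$ does not satisfy (1). □

We can now prove the main result.

**Theorem 4.1** *For linear instances, $\beta_p\le\kappa_p\le\frac{p+1}{p+3}$. In particular,*
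$$\kappa_1=\tfrac12,\qquad\tfrac12<\kappa_2\le\tfrac35,\qquad\kappa_p\ge1-O(p^{-1/3}),\qquad\kappa_\infty=1.$$
*The lower bounds hold already with denominators in $[1,2]$, dimension $O(\log^3(1/\delta))$, and one uncertain constraint that depends affinely on a parameter in a box.*

*Proof* Fix a $p$-ladder with exponent $\beta$. For $v\in[0,1]^N$, let $\nu_v(w)=\|w-v\|_1$, where $w$ is read as a vector in $\{0,1\}^N$. The function $\nu_v$ belongs to $\mathcal L$ and depends affinely on $v$. Impose the single uncertain constraint
$$\pi[1]-\pi[\nu_v]\le0,\qquad v\in[0,1]^N.$$
This is a linear instance whose listed scenarios correspond to the vertices of the box. A vertex $v$ gives the constraint (10) for the clause falsified only by $v$. These $2^N$ clauses are jointly unsatisfiable. By Lemma 4.3(ii), $0$ is a robust $\epsilon$-quasi solution.

By Lemma 4.3(i), a $\delta$-certificate must cut off all $2^N$ points $x^w$. A scenario $v$, whether or not it is a vertex, cuts off $x^w$ exactly when $\|w-v\|_1<1$. Any two such words are adjacent in the cube. Since the cube graph has no triangle, one scenario cuts off at most two of the points.

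Every $\delta$-certificate therefore has at least $2^{N-1}$ scenarios. Letting $K\to\infty$ and using (11) gives $\kappa_p\ge\beta$. The remaining assertions follow from Theorem 3.1, Lemma 4.1 and $\kappa_\infty\ge\kappa_p$. □

**Theorem 4.2**

(i) *Deciding whether $\bar x$ is a robust $\epsilon$-quasi solution of a linear instance is coNP-complete, for each fixed $p\ge1$ and for unrestricted $p$.*

(ii) *Under SETH, $\beta_p\le\tau_p\le\frac p{p+1}$. In particular, $\tau_1=\frac12<\tau_2$ and $\tau_\infty=1$.*

*Proof* Fix a $p$-ladder with exponent $\beta$. Given a CNF formula, add a bounded number of dummy variables so that $N=qK$ with $K\ge3$, and impose (10) for its clauses.

If the formula is unsatisfiable, $0$ is a robust $\epsilon$-quasi solution. If $w$ satisfies it, then $x^w\in F$, and $0$ is not even a robust $(1+\delta)\epsilon$-quasi solution. This proves coNP-hardness.

By (11), an algorithm with exponent $\tau<\beta$ would decide satisfiability in time $2^{N\tau/\beta}$ times a polynomial in the size of the formula. This contradicts SETH. Together with Theorem 3.1 and Lemma 4.1, we obtain (ii).

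It remains to prove membership in coNP. In the notation of Sect. 3, let $\mathcal R$ be the set of $r>0$ such that $F(r)$ contains a point of norm less than $r$. This set is bounded by $2^{\mathrm{poly}(L)}$. If $0$ is not a robust $\epsilon$-quasi solution, then $\mathcal R$ contains a nonempty interval $(\|x\|,R(x))$.

Write $F(r)=\{x\mid A(r)x\le b(r)\}$, with entries affine in $r$. By Lemma 2.1(i), a number $r>0$ lies in $\mathcal R$ exactly when, for some set $I$ of rows, the matrix $A_IA_I^\top$ is invertible and
$$x_I=A_I^\top(A_IA_I^\top)^{-1}b_I$$
satisfies $x_I\in F(r)$ and $\|x_I\|^2<r^2$. Here $x_\emptyset=0$.

By Cramer's rule, membership in $\mathcal R$ is thus determined by the signs of finitely many nonzero integer polynomials in $r$, each of polynomial degree and coefficient size. So $\mathcal R$ contains a whole open interval between two consecutive roots of this family. By Lemma 2.1(iii), that interval contains a rational number of polynomial size. Lemma 3.1 verifies this witness in polynomial time. □

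**Remark 4.1** For linear instances, the robust $\epsilon$-weak efficiency studied in [2] can be tested by one linear program. In contrast, Theorem 4.2(i) shows that, unless NP = coNP, quasi solutions cannot be characterized by the existence of multipliers, dual solutions or saddle points that have polynomial size and can be checked in polynomial time.

## 5 Conclusions

The exact multiplier rule of [2] does not extend to robust $\epsilon$-quasi weakly efficient solutions, even for one linear ratio in the plane. For linear instances, a relative loss $\delta$ can be certified with scenario exponent exactly $1/2$ for one objective and exactly $1$ for arbitrarily many. Under SETH, the same two values are optimal for running time. A second objective already increases the exponent strictly.

We have not determined $\kappa_p$ or $\tau_p$ for $2\le p<\infty$, and our proof that $\kappa_2>1/2$ does not give an explicit gap. It also remains open whether $\kappa_p=\tau_p$ under SETH, and where $1-\kappa_p$ lies between the orders $p^{-1}$ and $p^{-1/3}$.
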